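# THE FARKAS LEMMA AND DUALITY FOR FINITARY ORIENTED MATROIDS AND INFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

Let $Y$ be a real linear space, $X$ its algebraic dual, and $\{a_i;\ i\in I\}$ a family in $Y$ of arbitrary cardinality. For $c\in Y$ and real numbers $b_i$, consider the following problems:

(I) Find $M=\inf\{c(x);\ x\in X,\ a_i(x)\ge b_i \text{ for all } i\}$.

(II) Find $M^*=\sup\{\sum w_ib_i;\ w\ge0 \text{ finitely supported},\ \sum w_ia_i=c\}$.

These are linear instances of the problems of M. Yamasaki [11], who asks when the extrema are attained and when they agree. His answers assume closedness or normality, and he verifies these by compactness or by an interior point. For finite $I$ no such assumption is needed, because of the Farkas lemma. That lemma does not even require linearity: it holds in every finite oriented matroid [3], and so for every finite arrangement of pseudohyperplanes. This leads to two questions:

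(i) Which infinite oriented matroids satisfy the Farkas lemma?

(ii) Which infinite linear systems retain the whole duality theory of finite ones?

A matroid is *finitary* if its circuits are finite. We say that it *contains an infinite line* if it has an infinite uniform minor of rank two. For vectors this means that, modulo the span of some of them, infinitely many others lie in one plane and are pairwise independent.

The infinite line is a known source of failure. It is present in the semi-infinite examples of R. J. Duffin and L. A. Karlovitz [6], and Kaspar observed that it violates the Farkas lemma for oriented matroids (see [4], Claim 5.1). The closest positive result is due to N. Bowler and A. Joó ([4], Lemma 5.2). They proved the Farkas lemma for finitary oriented matroids which are binary, that is, which have no four-point line as a minor. For linear systems there are exact criteria in terms of closedness [5] and, when the variables are finite in number, in terms of elimination [1].

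We prove that the infinite line is the only obstruction, in every cardinality.

* A finitary oriented matroid, realizable or not, satisfies the Farkas lemma for all sign conditions if and only if it contains no infinite line (Theorem 3).
* A family of linear forms over an ordered field contains no infinite line if and only if, for all sign conditions, every finite-dimensional projection of the solution set is already that of a finite subsystem (Theorem 4).

In particular, if the vectors $(a_i,b_i)$ contain no infinite line, then (I) and (II) obey the duality theorem of finite linear programming, with attainment on both sides.

Both theorems follow from a selection theorem for finitary matroids (Theorem 2). No bound on the lengths of finite lines is assumed. Most of the work, in § 3 and § 4, lies in passing from arbitrarily long lines to a single infinite one.

## § 2. Preliminaries

Let $\mathcal M$ be a finitary matroid on $E$, with rank function $r$ and closure $\operatorname{cl}$. A subscript $T$, or the words "mod $T$", will refer to the contraction by $T$, in which the elements of $T$ are kept as loops. For finite $A$, the number $r_T(A)$ is the minimum of $r(A\cup C)-r(C)$ over finite $C\subset T$. A *point* is a parallel class of non-loops, and we represent it by any of its elements. A *hyperplane* is a closed set $H$ with $r_H(E)=1$. We write $T+x$ and $T-x$ for $T\cup\{x\}$ and $T\setminus\{x\}$.

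For finite sets put
$$[A,B]=r(A)+r(B)-r(A\cup B).$$
This is increasing in both arguments, and we extend it to infinite sets as a supremum. Sets with $[A,B]=0$ are *skew*. The *order* of $B$ is $\lambda(B)=[B,E\setminus B]$, and its *boundary* is $\partial B=\operatorname{cl}B\cap\operatorname{cl}(E\setminus B)$.

We use the following standard facts. The function $\lambda$ is submodular, and $r(\partial B)\le\lambda(B)$. We have $[A\cup A',B]=[A,B]+[A',B]_A$, and this is at least $[A,B]+[A',B]$ if $A$ and $A'$ are skew. Finally,
$$\lambda_x(B)=\begin{cases}\lambda(B)-1&\text{if $x$ is a non-loop in }\partial B,\\ \lambda(B)&\text{otherwise.}\end{cases}\tag{1}$$

Tutte's linking theorem [10] will be needed in the form given in [7].

**Proposition 1.** *Let $P$ and $Q$ be disjoint finite sets such that $\lambda(B)\ge r(P)$ whenever $Q\subset B\subset E\setminus P$. Then there is a finite set $C\subset E\setminus(P\cup Q)$, skew to $P$ and to $Q$, with $P\subset\operatorname{cl}(Q\cup C)$.*

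The cited result concerns finite matroids. In general, each inequality $\lambda(B)\ge r(P)$ has a finite witness and the sets $B$ form a compact space, so the hypothesis holds in some finite restriction.

A *finitary oriented matroid* on $E$ is a set of finitely supported sign vectors, called circuits, such that those supported in any finite $W$ are the circuits of an oriented matroid on $W$. Two sign vectors are *orthogonal* if their coordinatewise products all vanish or include both signs. A *covector* is a sign vector orthogonal to all circuits. A *cocircuit* is a covector whose zero set is a hyperplane. We say that $V'$ *conforms* to $V$ if $V'_e\in\{0,V_e\}$ for all $e$.

Given disjoint sets $P,Q,Z\subset E$ and $e\in P$, the *Farkas alternative* asserts that exactly one of the following exists:

(α) a circuit supported in $P\cup Q\cup Z$ which is positive at $e$, non-negative on $P$ and non-positive on $Q$;

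(β) a cocircuit vanishing on $Z$ which is positive at $e$, non-negative on $P$ and non-positive on $Q$.

By orthogonality, they never both exist.

**Proposition 2** ([2], Chapter 3). *In a finite oriented matroid the Farkas alternative always holds. The zero set of a covector is closed, and every covector of a restriction extends to a covector. If a covector is nonzero at $e$, so is some cocircuit conforming to it.*

**Lemma 1.** *If a set of finite rank has infinitely many points in some contraction of $\mathcal M$, then $\mathcal M$ contains an infinite line. Adjoining finitely many elements to a matroid without an infinite line creates none.*

Proof. Contract one of the points. Either infinitely many points remain, and we use induction on the rank, or infinitely many lay on a line through it. For the second assertion, undo the contraction of the new elements and delete them. An infinite line then becomes a set of finite rank with infinitely many points. ∎

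## § 3. Rigid sets

The quantities below come from the Dilworth truncation (cf. [8]). For a family $\mathcal A=\{A_1,\dots,A_s\}$ of disjoint nonempty finite sets put
$$\varepsilon(\mathcal A)=r(A_1\cup\dots\cup A_s)-\sum_j\,(r(A_j)-1).$$
By submodularity, $\varepsilon$ does not increase when the $A_j$ are enlarged. We extend it to infinite $A_j$ as an infimum.

Let $\delta(\mathcal A)$ be the largest value of $\varepsilon$ on $\mathcal A$ and on the families obtained from it by merging members. Let $\Delta(F)$ be the supremum of $\varepsilon$ over all partitions of $F$ into finitely many classes, with $\Delta(\emptyset)=0$. The trivial partition gives $\Delta(F)\ge1$ for $F\neq\emptyset$.

**Definition.** A set $F$ is *rigid* if $\Delta(F)=1$.

**Lemma 2.** (a) *If $F$ has finitely many points, then $r(F)\le\Delta(F)$.*

(b) *If $\emptyset\ne A\subsetneq F$, then $\Delta(A)\le\Delta(F)+[A,F\setminus A]-1$.*

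(c) *If $\Delta(F)<\infty$, then $F$ is a finite disjoint union of rigid sets $F_j$ with $[F_j,F\setminus F_j]<\infty$.*

Proof. For (a), partition $F$ into its points and its set of loops. For (b), adjoining the class $F\setminus A$ to a partition of $A$ changes $\varepsilon$ by $1-[A,F\setminus A]$.

For (c), take a partition $\mathcal A=\{F_1,\dots,F_s\}$ which maximizes $\varepsilon$. Refining $F_j$ by a partition $\mathcal P$ changes $\varepsilon$ by $\varepsilon(\mathcal P)-1$, so $F_j$ is rigid. Moreover $[F_j,F\setminus F_j]\le s-\varepsilon(\mathcal A)$. ∎

Under pointwise convergence on finite sets, the matroid rank functions on a countable set form a compact metrizable space. A superscript will indicate which rank function is used. Write $\rho'\preceq\rho$ if $\delta^{\rho'}(\mathcal A)\le\delta^\rho(\mathcal A)$ for all families of finite sets. This relation is transitive, and it implies $\Delta^{\rho'}\le\Delta^\rho$.

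**Lemma 3.** *Let $x_1,x_2,\dots$ be distinct points of $\rho$, and suppose that the contractions $\rho_{x_n}$ converge to $\rho'$. Then $\rho'\preceq\rho$.*

Proof. It suffices to prove $\varepsilon^{\rho'}(\mathcal A)\le\delta^\rho(\mathcal A)$ for each $\mathcal A$. For large $n$ the set $J$ of indices $j$ for which $A_j$ spans $x_n$ does not depend on $n$. If $J$ is empty, then $\varepsilon^{\rho'}(\mathcal A)\le\varepsilon^\rho(\mathcal A)$.

If $|J|=m\ge1$, then $\varepsilon^{\rho'}(\mathcal A)=\varepsilon^\rho(\mathcal A)+m-1$. The sets $A_j$ with $j\in J$ span two common points, so
$$\rho\Big(\bigcup_{j\in J}A_j\Big)\le\sum_{j\in J}\rho(A_j)-2(m-1).$$
Merging them therefore raises $\varepsilon^\rho$ by at least $m-1$. ∎

## § 4. Construction of an infinite line

Throughout this section $r(E)\ge2$, and $E$ is the union of finite sets $W_1\subset W_2\subset\cdots$. We are given nonempty families $\mathcal F_1\supset\mathcal F_2\supset\cdots$ of finite subsets of $E$, each closed under taking subsets, which satisfy two conditions:

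(H. 1) Every $C\in\mathcal F_n$ is contained in some $C'\in\mathcal F_n$ with $C'\subset C\cup W_n$ and $r_{C'}(W_n)=1$.

(H. 2) For every $a\in E$ there is $n$ such that no member of $\mathcal F_n$ spans $a$.

Fix $H_n\in\mathcal F_n$ with $r_{H_n}(W_n)=1$. For any $F\subset E$, we have
$$r_{H_n\cap F}(W_n\cap F)\le 1+[W_n\cap F,\ H_n\setminus F]_{H_n\cap F}\le1+\lambda(F).\tag{2}$$

**Lemma 4.** *If $C_n\in\mathcal F_n$, then $E$ is rigid for every limit point $\rho$ of $(r_{C_n})$. In particular $E$ is rigid in $\mathcal M$.*

Proof. Let $E_1,\dots,E_s$ partition $E$, and pick $a_j\in E_j$. Choose $m$ such that every $a_j$ lies in $W_m$ and is spanned by no member of $\mathcal F_m$. Take $n\ge m$ with $r_{C_n}=\rho$ on the subsets of $W_m$.

By (H. 1) there is $D\subset W_m$ with $C_n\cup D\in\mathcal F_m$ and $\rho(W_m)=\rho(D)+1$. For $\rho$, the set $D$ spans no $a_j$. Hence
$$\rho(W_m)-1\le\sum_j\rho(D\cap E_j)\le\sum_j\,(\rho(W_m\cap E_j)-1).$$
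The last assertion is the case $C_n=\emptyset$. ∎

The next lemma is the main step. Roughly, it says that a rigid set collapses to rank one if all but boundedly many points of bounded total rank may always be contracted.

**Lemma 5.** *Let $F$ be a rigid set of finite order $k$, let $T$ be a finite set skew to $F$, and let $U\subset\operatorname{cl}(F\cup T)$ be finite. Take ranks mod $T$. There is no set $\mathcal S$ of pairs $(C,A)$ of subsets of $F$, with $C$ finite, which has the following three properties.*

(S. 1) *Every $(C,A)\in\mathcal S$ satisfies $r_C(U)\ge2$ and $[A,F\setminus A]_C\le2$.*

(S. 2) *For every $d$ there is $m$ with this property: if $(C,A)\in\mathcal S$ and $x_1,\dots,x_m\in F$ are distinct points of total rank at most $d$ mod $C$, then $(C+x_j,A)\in\mathcal S$ for some $j$.*

(S. 3) *For every finite $G\subset F$ spanning $U$ there is $d$ such that, for every $n$, some $(C,A)\in\mathcal S$ satisfies*
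$$C\subset H_n,\qquad [C,G]=0,\qquad r_C(A\cap W_n)\le d,\qquad [U\cup(G\cap A),\,G\setminus A]\le1 .$$

Proof. Suppose that $\mathcal S$ exists. Let $\mathcal K$ be the closure of $\{(r_C,A);\ (C,A)\in\mathcal S\}$, where the rank functions are taken on $F\cup U$ and the sets $A$ converge pointwise. The relation $\preceq$ will refer to families in $F$. We first prove:

(∗) *If $(\rho,A)\in\mathcal K$ and $\rho(A)<\infty$, there is $(\rho',A)\in\mathcal K$ with $\rho'\preceq\rho$ and $\rho'(A)\le\Delta^\rho(A)$.*

Choose $(\rho',A)\in\mathcal K$ with $\rho'\preceq\rho$ and with $d=\rho'(A)$ least. Suppose that $A$ has infinitely many points for $\rho'$. Apply (S. 2) along a sequence approximating $(\rho',A)$. It shows that among any $m$ of these points there is one, $x$, with $(\rho'_x,A)\in\mathcal K$. So there are infinitely many such points. By Lemma 3, a limit of the corresponding contractions contradicts the choice of $d$. Thus $A$ has finitely many points, and Lemma 2 (a) gives (∗).

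Now fix $G$, and let $(\rho,A)$ be a limit point of the pairs given by (S. 3). Then $\rho(A)<\infty$, and $\rho=r$ on the subsets of $G$. Since $T$ is skew to $F$, the restriction of $\rho$ to $F$ is that of a limit as in Lemma 4. In that limit $F$ has order at most $k$, by (1). Lemma 2 (b) gives $\Delta^\rho(F)\le k+1$, and then $\Delta^\rho(A)\le k+2$ by (S. 1).

By (∗) we obtain $(\rho^G,A^G)\in\mathcal K$ such that
$$\rho^G(A^G)\le k+2,\qquad [U\cup(G\cap A^G),\,G\setminus A^G]\le1,$$
and $\delta^{\rho^G}\le\delta^r$ on all families in $G$. Let $G$ increase to $F$ and take a limit point $(\rho,A)\in\mathcal K$. Then
$$\rho(A)\le k+2,\qquad \rho\preceq r,\qquad [U\cup A,F\setminus A]\le1 .$$

We claim that $A$ is rigid and spans $U$, for $r$. This is clear if $A=F$. The set $A$ is nonempty, since $[U,F]=r(U)\ge2$. If $A\neq F$, Lemma 2 (b) shows that $[A,F\setminus A]=1$ and that $A$ is rigid. Then $r_A(U)=[U,F\setminus A]_A=0$, which proves the claim.

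A second use of (∗) gives $(\rho',A)\in\mathcal K$ with $\rho'(A)\le1$. A finite subset of $A$ spans $U$ for $r$, and hence also for $\rho'$. Thus $\rho'(U)\le1$, contrary to (S. 1). ∎

We shall add points to a line while keeping it connected to infinity. The direction of infinity is recorded by an ultrafilter, in the manner of the havens of [9].

**Lemma 6.** *For every independent pair $U$ there is an ultrafilter $\mathfrak p$ on $E$ such that $E\setminus U\in\mathfrak p$ and $\lambda(B)\ge2$ for all $B\in\mathfrak p$ disjoint from $U$.*

Proof. Let $C_n$ be a maximal subset of $H_n$ skew to $U$. For large $n$, (H. 2) gives
$$W_n\subset\operatorname{cl}(H_n\cup U)=\operatorname{cl}(C_n\cup U).$$
A limit point of $(r_{C_n})$ has rank two. It has infinitely many points by Lemmas 4 and 2 (a). So the number of points of $W_n$ mod $C_n$ is unbounded.

On the other hand, if $B\cap U=\emptyset$ and $\lambda(B)\le1$, then $r_{C_n}(B\cap W_n)\le1$ for large $n$. Finitely many such sets $B$ therefore cannot cover $E\setminus U$, and some ultrafilter containing $E\setminus U$ avoids them all. ∎

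Fix such a $\mathfrak p$. It is non-principal, since singletons have order at most one. Let $\mathcal B$ be the family of its members of finite order. This family is closed under finite intersections and under the removal of finite sets. By Lemmas 4 and 2, *every member of $\mathcal B$ contains a rigid member of $\mathcal B$.*

For any pair $U$, call a finite set $T$ *admissible* if $\lambda_T(B)\ge2$ for all $B\in\mathfrak p$ disjoint from $U$. Then $r_T(U)=2$, and every subset of $T$ is admissible. Those sets $B$ for which $\lambda_T(B)=2$ are called *tight*. They include $E\setminus U$, and by submodularity they are closed under finite unions and intersections.

An element $x\notin U$ is *blocked* if $T+x$ is not admissible. By (1), this means that, mod $T$, it is a non-loop in the boundary of a tight set.

**Lemma 7.** *Let $T$ be admissible, and let $B\in\mathcal B$ be disjoint from $U$. There is a finite set $C$, skew to $B$ mod $T$, such that $T\cup C$ is admissible and $U\subset\operatorname{cl}(B\cup T\cup C)$.*

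Proof. Work mod $T$. Choose $B'\subset B$ in $\mathfrak p$ of least order, and put $A=E\setminus B'$. Take a finite $Q\subset B'$ with $[A,Q]=\lambda(B')$. Then $r_Q=r_{B'}$ on $A$.

Proposition 1, applied to $U$ and $Q$ in the restriction to $A\cup Q$, gives a finite $C'\subset A$, skew to $U$ and to $B'$, with $U\subset\operatorname{cl}(B'\cup C')$. Contracting $C'$ does not change the order of any subset of $B'$. So for $B''\in\mathfrak p$ disjoint from $U$,
$$\lambda_{C'}(B'')\ge\lambda_{C'}(B'\cup B'')+\lambda(B'\cap B'')-\lambda(B')\ge\lambda_{C'}(B'\cup B'')\ge2 .$$
Take for $C$ a basis of $C'$ mod $B$. ∎

**Lemma 8.** *For an admissible $T$ and finitely many blocked elements, there is a chain of tight sets such that each of these elements lies, mod $T$, in the boundary of a member of the chain.*

Proof. Work mod $T$. Let $B$ be tight and let $x\in\partial B\setminus U$. Then $B+x$ and $B-x$ are tight and have $x$ in their boundaries, since otherwise one of them would have order one.

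Given a chain of tight sets containing $E\setminus U$, let $B^+$ be its least member containing $x$. Let $B^-$ be the preceding member, or $\emptyset$ if there is none. The set $B_1=(B+x)\cap B^+$ is tight and has $x$ in its boundary. The same is then true of $(B_1-x)\cup B^-$, which can be inserted in the chain. Repeat this for each element. ∎

**Theorem 1.** *Under the assumptions of this section, $\mathcal M$ contains an infinite line.*

Proof. Suppose that it does not. Then the following holds.

(∗∗) *Let $U$ be finite, and let $\mathcal T$ be a nonempty family of finite sets modulo each of which $U$ is independent. There are $T\in\mathcal T$ and $N$ such that $U$ spans fewer than $N$ points mod $T'$ whenever $T\subset T'\in\mathcal T$.*

Indeed, otherwise $U$ would span infinitely many points modulo the union of an increasing sequence in $\mathcal T$, and Lemma 1 would apply.

Call a finite set *remote* if it is skew to some member of $\mathcal B$. Call $x$ *dominating* mod $T$ if $x\in\operatorname{cl}(B\cup T)$ for all $B\in\mathcal B$. If $R$ is remote and $R+x$ is not, then $x$ is a dominating non-loop mod $R$.

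*Case 1. Modulo some remote set $R_0$ there is an independent pair $U_1$ of dominating elements.*

For $j=1,2,3$ proceed as follows. Apply (∗∗) to $U_j$ and the family of all finite supersets of $R_{j-1}$ which keep $U_j$ independent. This gives $T_j$ and $N_j$. Let $R_j$ be a maximal remote set between $R_{j-1}$ and $T_j$, and let $D_j$ be a basis of $T_j$ mod $R_j$. Put $U_{j+1}=U_j\cup D_j$. This set is independent and consists of dominating elements mod $R_j$. Finally fix $N$ larger than $N_1,N_2,N_3$ and $|U_4|+2$.

Choose a rigid $F\in\mathcal B$ skew to $R_3$, and work mod $R_3$. We claim that $U_4$ spans arbitrarily many points mod $C$, as $C$ ranges over the finite subsets of $F$ skew to $U_4$. Otherwise the pairs $(C,F)$ satisfy (S. 1) and (S. 2) with $U=U_4$. They satisfy (S. 3) by (2), if we take a maximal $C\subset H_n\cap F$ skew to $G$. This contradicts Lemma 5.

Two distinct points $x,y$ mod such a $C$ remain independent mod $C\cup D_j$ for some $j$. Otherwise, as $D_1\cup D_2\cup D_3$ is independent, we would have $[\{x,y\},D_1\cup D_2\cup D_3]_C\ge3$. So if at most $m$ points survive for each $j$, there were at most $(m+1)^3$. Hence we can choose $C$ and $j$ so that $U_4$ spans at least $N^{|U_4|+1}$ points mod $C\cup T_j$. The set $U_j$ is still independent.

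As long as no line in the span of $U_4$ has $N$ points, contract a point of this span lying outside the span of $U_j$, if there is one. Each step lowers the rank and divides the number of points by at most $N$. By the choice of $T_j$, the points cannot all end in the span of $U_j$. We therefore reach a line with at least $N$ points. Let $P$ be a pair spanning it, disjoint from $U_j$.

All elements of $P\cup U_j$ are dominating. So in any partition of finite order, the side belonging to $\mathfrak p$ spans both $P$ and $U_j$. Thus every partition separating them has order at least two. By Proposition 1, a further finite contraction carries the line, with its $N$ points, into the span of $U_j$ and keeps $U_j$ independent. This contradicts the choice of $T_j$.

*Case 2. There is no such $R_0$.*

We first find a pair $U$ and an admissible $T_0$ all of whose admissible supersets are remote. Start with the pair $\{u_1,u_2\}$ of Lemma 6. If all its admissible sets are remote, take $T_0=\emptyset$.

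Otherwise let $T_0+t$ be a minimal admissible set which is not remote. Then $t$ is a dominating non-loop mod $T_0$. For $B\in\mathcal B$ avoiding $t$ and $u_1$,
$$\lambda_{T_0}(B)=\lambda_{T_0+t}(B)+1\ge\lambda_{T_0+t}(B-u_2)\ge2 .$$
So $T_0$ is admissible for $U=\{t,u_1\}$. Suppose that an admissible $T\supset T_0$ were not remote. Modulo a maximal remote set between $T_0$ and $T$, some element of $T$ would then be dominating and independent of $t$. This is Case 1, which is excluded.

Apply (∗∗) to the admissible supersets of $T_0$, obtaining $T$ and $N$. Choose a rigid $F\in\mathcal B$ which is skew to $T$ and disjoint from $U$. By Lemma 7 we may enlarge $T$ so that, in addition, $U\subset\operatorname{cl}(F\cup T)$. From now on we work mod $T$.

Let $\mathcal S$ consist of the pairs $(C,F\setminus B)$, where $C\subset F$ is finite, $T\cup C$ is admissible, and $B$ is empty or tight for $T\cup C$. Property (S. 1) is clear. We verify the other two, which will contradict Lemma 5.

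For (S. 2), note that tight sets stay tight under admissible contractions. It is therefore enough to exclude $dN$ distinct blocked points of total rank at most $d$. By Lemma 8 we can number such points so that, mod $C$, $x_i\in\partial B_i$ for tight sets $B_1\subset B_2\subset\cdots$.

The closure of $\{x_1,\dots,x_i\}$ is constant for some $N$ consecutive indices $i$. Let $j$ be the first of them. The corresponding $N$ points all lie in $\partial B_j$. Apply Lemma 7 to $B_j$. Afterwards these points are still distinct, and $\partial B_j$ has rank two and contains $U$. So $U$ spans $N$ points, contrary to the choice of $T$.

For (S. 3), choose $C\subset H_n\cap F$ maximal subject to $T\cup C$ being admissible and $C$ being skew to $G$. Every element of
$$L=(H_n\cap F)\setminus\operatorname{cl}(G\cup C)$$
is blocked. If $L$ is empty, put $B=\emptyset$. Otherwise Lemma 8 gives a tight $B$ which, mod $C$, spans $L$ and has some $a\in L$ in its boundary. In both cases $G\cup B\cup C$ spans $H_n\cap F$. With $A=F\setminus B$, inequality (2) gives
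$$r_C(A\cap W_n)\le2+r_{B\cup C}(F\cap W_n)\le r(G)+\lambda(F)+3 .$$

Finally put $G_1=U\cup(G\setminus B)$ and $G_2=G\cap B$. If $B=\emptyset$, then $[G_1,G_2]=0$. Otherwise $a\notin\operatorname{cl}(G_1\cup G_2\cup C)$, and so
$$[G_1,G_2]+1=[G_1+a,G_2+a]_C\le\lambda_C(B)=2 .$$
This proves (S. 3), and with it the theorem. ∎

## § 5. Duality theorems for oriented matroids

We return to ground sets of arbitrary cardinality. In the next theorem, $C\in\mathcal F(W)$ should be read as "the constraints in $W$ have a solution which vanishes on $C$". The conclusion is then that the whole system has a basic solution.

**Theorem 2.** *Let $\mathcal M$ be a finitary matroid containing no infinite line, and let $S\subset E$ be finite. For every finite $W\supset S$ let $\mathcal F(W)$ be a nonempty family of finite subsets of $E$. Assume that every $C\in\mathcal F(W)$ satisfies:*

(F. 1) *$C'\in\mathcal F(W')$ for all finite $C'\subset\operatorname{cl}C$ and all $S\subset W'\subset W$;*

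(F. 2) *$C$ does not span $S$;*

(F. 3) *there is $C'\in\mathcal F(W)$ with $C\subset C'\subset C\cup W$ and $r_{C'}(W)=1$.*

*Then there is a hyperplane $T\not\supset S$ all of whose finite subsets belong to every $\mathcal F(W)$.*

Proof. By Zorn's lemma there is a maximal set $T$ whose finite subsets belong to every $\mathcal F(W)$. It is closed and does not contain $S$. Suppose that $r_T(E)\ge2$.

For each $a\notin T$ choose $W_a$ such that some finite subset of $T+a$ lies outside $\mathcal F(W_a)$. Take a countable $E'\supset S$ with $r_T(E')\ge2$ and $W_a\subset E'$ for all $a\in E'\setminus T$. Write $E'$ as an increasing union of finite sets $E_n\supset S$. Put $W_n=E_n\setminus T$. Let $\mathcal F_n$ consist of the finite $C\subset E'\setminus T$ such that $C\cup T'\in\mathcal F(E_n)$ for all finite $T'\subset T$.

Consider the restriction of $\mathcal M/T$ to $E'\setminus T$. Condition (H. 2) follows from (F. 1) and the choice of $W_a$. To obtain (H. 1), apply (F. 3) to each $C\cup T'$. The added elements form one of finitely many subsets of $E_n$, so one subset serves for a cofinal family of sets $T'$. Theorem 1 now gives an infinite line, which is a contradiction. ∎

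For the converse statements we need the following lemma.

**Lemma 9.** *Let a finitary oriented matroid contain an infinite line. Then there are a closed set $T$ with $r_T(E)=2$, a covector $V$ with zero set $T$, and cocircuits $V^n$ with distinct zero sets containing $T$, such that $V^n\to V$ pointwise and at most one cocircuit conforms to $V$.*

Proof. Enlarge the contracted set to a closed set $T$ modulo which $E$ has rank two and infinitely many points. Each point gives a hyperplane. By Proposition 2 and compactness, this hyperplane is the zero set of a cocircuit. Take a convergent sequence $V^n$ of these cocircuits, belonging to distinct points. Its limit $V$ is a covector with zero set $T$. After a reorientation, $V\ge0$.

Suppose that two different cocircuits conform to $V$. They vanish on $T$ and at different points $a$ and $b$. For large $n$, the cocircuit $V^n$ is positive at $a$ and $b$ and vanishes at a third point $c$. There is a circuit supported in $T\cup\{a,b,c\}$ which is nonzero at $a$, $b$ and $c$. By orthogonality to the two conforming cocircuits, its signs at $a$ and $b$ are both opposite to its sign at $c$. Hence it is not orthogonal to $V^n$, a contradiction. ∎

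**Theorem 3.** *For a finitary oriented matroid of any cardinality, the following are equivalent.*

(a) *Its underlying matroid contains no infinite line.*

(b) *The Farkas alternative holds for all $P,Q,Z$ and $e$.*

(c) *Whenever a covector $V$ is nonzero at $e$, some cocircuit conforming to $V$ is nonzero at $e$.*

Proof. Assume (a), and let $V_e\neq0$. Put $S=\{e\}$. Let $C\in\mathcal F(W)$ mean that the restriction to $C\cup W$ has a covector which vanishes on $C$, conforms to $V$ on $W$, and is nonzero at $e$. The empty set qualifies, and (F. 1)–(F. 3) follow from Proposition 2. Let $T$ be the hyperplane given by Theorem 2.

For a finite $W\ni e$, choose a finite $C$ with $T\cap W\subset C\subset T$ and $r_C(W)=1$. A covector witnessing $C\in\mathcal F(W)$ has no zero in $W\setminus T$, because its zero set is closed and omits $e$. Hence the sign vector which is $0$ on $T$ and equals $V$ elsewhere is a covector on every finite set. It is the cocircuit required in (c).

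Conversely, (c) implies (a) by Lemma 9, since a single cocircuit vanishing on $T$ cannot be nonzero on all of $E\setminus T$.

Assume (c), and suppose that no circuit as in (α) exists. Proposition 2 and compactness give a covector with the signs required in (β), and (c) replaces it by a cocircuit. This proves (b).

Finally assume (b), and let $V$ be a covector. We may suppose that $V_e>0$. Take for $P,Q,Z$ its positive, negative and zero sets. Orthogonality excludes (α), and (β) gives (c). ∎

Thus the validity of the Farkas alternative for all sign conditions depends only on the underlying matroid, and it passes to all minors. The binary case is the theorem of Bowler and Joó.

## § 6. The case of linear constraints

Let $K$ be an ordered field, $Y$ a linear space over $K$, and $X$ its algebraic dual. A *sign system* on a family $\{a_i\}$ in $Y$ imposes on each $a_i(x)$ one of the conditions $\ge0$, $\le0$, $=0$, or no condition.

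**Theorem 4.** *For a family $\{a_i\}$ of any cardinality, the following are equivalent.*

(a) *It contains no infinite line.*

(d) *For every sign system on it and every finite $S\subset Y$, there is a finite subsystem each of whose solutions agrees on $S$ with a solution of the whole system.*

Proof. Assume (a). By Lemma 1 we may adjoin $S$ to the family, with no condition on the new elements. Let $\Pi\subset K^S$ be the convex cone of the restrictions to $S$ of solutions of the whole system. Suppose that no finite subsystem has the required property.

Let $C\in\mathcal F(W)$ mean that some $x$ satisfies the conditions in $W$, vanishes on $C$, and has $x|_S\notin\Pi$. These families contain $\emptyset$ and satisfy (F. 1) and (F. 2). On the span of $C\cup W$, such an $x$ is a finite sum of functionals whose sign vectors are cocircuits conforming to that of $x$. This is the usual conformal decomposition. One of the summands has its restriction outside $\Pi$, which gives (F. 3).

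Let $T$ be the hyperplane of Theorem 2. Let $x_0\in X$ vanish on $T$ and on no other member of the family. For each $W$, choose a finite $C\subset T$ with $r_C(W)=1$. A witness of $C\in\mathcal F(W)$ agrees on $W$ with a nonzero multiple of $x_0$. One sign of this multiple occurs for a cofinal family of sets $W$. So one of $\pm x_0$ solves the whole system and has its restriction outside $\Pi$, which is absurd.

If (a) fails, take $T$, $V$ and $V^n$ from Lemma 9. Impose the weak sign conditions given by $V$, and let $S$ be a basis of the family mod $T$. Each $V^n$ is the sign vector of some $x_n\in X$, and $x_n$ solves any given finite subsystem for large $n$. A solution of the whole system which agrees with $x_n$ on $S$ agrees with it on the entire family. So (d) would make $V^n$ conform to $V$ for all large $n$, contrary to Lemma 9. ∎

We now return to the problems of § 1.

**Corollary.** *Assume that the vectors $(a_i,b_i)\in Y\times\mathbb R$ contain no infinite line. Then problem* (I) *is feasible whenever all its finite subsystems are. We have $M=M^*$ unless both problems are infeasible, and both extrema are attained when the common value is finite.*

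Proof. Apply Theorem 4 to the conditions $a_i(x)-b_it\ge0$ with $S=\{c,t\}$, and put $t=1$. Some finite subsystem gives exactly the same set of values of $c$ as the whole system, and so does every larger one. If (II) is feasible, let this subsystem include the support of a feasible $w$. The assertions now follow from finite linear programming and the inequality $M^*\le M$. ∎

The same reduction to a finite subsystem applies to any objective, convex or not, which depends on finitely many linear forms.

*Remark.* In the Corollary the right-hand sides are part of the matroid. By Lemma 1, the hypothesis on $\{a_i\}$ alone suffices when only finitely many $b_i$ are nonzero. For non-realizable oriented matroids we have proved duality in the form of the Farkas alternative. We have not proved the existence of optimal pairs for non-realizable oriented matroid programs.
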